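# Input Perturbation for All Convex Quadratic Losses: The Trade-off between Local Privacy, Model Privacy and Utility

Claude

*Autonomous unpublished manuscript*

## Abstract

In input perturbation, each data contributor sends one locally private message, and the model learned from the messages must be $(\epsilon,\delta)$-differentially private. For quadratic losses with rank-one Hessians, Fukuchi, Tran and Sakuma obtained the excess risk of a trusted curator with a local privacy parameter of order $\sqrt n$. We remove the rank restriction, give pure $\epsilon_0$-local privacy for every $\epsilon_0$, and prove lower bounds. For rank one, the smallest $\epsilon_0$ compatible with the curator's rate is $\Theta(d\log(1+n\epsilon^2/(d\log(1/\delta))))$. For arbitrary Hessians and large $n$, it is $\tilde\Theta(d+\epsilon d^{3/2})$, although a loss has order $d^2$ parameters. For arbitrary Hessians we also find a phase transition. The cost of local privacy is $\Theta(d/\sqrt{n\epsilon_0})$ for $1\le\epsilon_0\lesssim d/\log^5 n$, and it drops to $\tilde\Theta(d^2/(n\epsilon_0))$ for $d\log n\lesssim\epsilon_0\lesssim d^2$.

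## 1 Introduction

Private empirical risk minimization (ERM) can leak information at two points: when examples are collected, and when the model is published. Fukuchi et al. (2017) proposed to protect both with a single round of messages. Their main result concerns quadratic losses with rank-one Hessians. It gives an $(\epsilon,\delta)$-differentially private model with excess risk of order

$$\rho=\frac{\sqrt{d\log(2/\delta)}}{\epsilon n},$$

together with a local guarantee stated as $(O(\sqrt{n\epsilon}),\delta)$.

That result leaves open how much local privacy is compatible with the rate $\rho$, what stronger local privacy costs, and whether other losses can be handled. We answer these questions for convex quadratic losses, up to the gaps listed in Section 4.

**Table 1.** Comparison for normalized losses, with $b=\min\{\epsilon_0,\epsilon_0^2\}$. In the last three rows, the second term is accompanied by a lower bound.

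| Method | Loss | Data privacy | Excess risk |
|---|---|---|---|
| Bassily et al. (2014) | convex | none | $\tilde O(\rho)$ |
| Smith et al. (2017) | least squares | $(\epsilon_0,\delta)$, $\epsilon_0=\epsilon$ | $\sqrt{d\log(1/\delta)/(nb)}$ |
| Fukuchi et al. (2017) | quadratic, rank one | $(O(\sqrt{n\epsilon}),\delta)$ | $\rho$ |
| This paper | quadratic, rank one | pure, any $\epsilon_0$ | $\rho+\sqrt{d/(nb)}\,e^{-\Theta(\epsilon_0/d)}$ |
| This paper | quadratic, any rank | pure, $\epsilon_0\lesssim d/\log^5n$ | $\rho+d/\sqrt{nb}$ |
| This paper | quadratic, any rank | pure, $d\log n\lesssim\epsilon_0\lesssim d^2$ | $\rho+\tilde\Theta(d^2/(n\epsilon_0))$ |

**Related Work.** Private ERM with a trusted curator was developed by Chaudhuri et al. (2011), Kifer et al. (2012) and Bassily et al. (2014). The closest work is that of Fukuchi et al. (2017). Their local guarantee applies a bound for the Gaussian mechanism outside its stated range of privacy parameters. We quote the guarantee as stated and use none of their results in our proofs.

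For local privacy alone and $\epsilon_0\lesssim d$, the optimal error of mean estimation is $\sqrt{d/(nb)}$ (Duchi et al., 2013; Bhowmick et al., 2018; Duchi and Rogers, 2019; Asi et al., 2022). Smith et al. (2017) gave a one-round method for least squares. The order of our rank-one local term is therefore not new in that range. Zheng et al. (2017) and Wang et al. (2020) treat other losses by polynomial approximation. Dagan and Feldman (2020) show that general convex losses can require exponentially many contributors. Auddy et al. (2026) find a quadratic dimension dependence for non-interactive regression in a different model, where two servers hold different features.

Chen et al. (2023) showed that secret compression amplifies central privacy in mean estimation, so that $\tilde O(n\epsilon^2)$ bits per contributor suffice. Their method needs a fresh message for each gradient step. In our setting, one message must serve all adaptively chosen steps.

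**Our Contribution.** We give a one-round method for all convex quadratic losses and all $\epsilon_0$ (Theorems 1 and 2). Its analysis uses a privacy amplification lemma that permits adaptive reuse of a message. We then prove lower bounds for all one-round methods (Theorem 3). The main one shows that the $n^{-1/2}$ rate, with its full dependence on $d$, persists until $\epsilon_0$ is nearly $d$. Corollary 2 gives the local privacy needed for the rate $\rho$. All proofs of the theorems are in the appendix.

## 2 Problem Definition and Preliminary

There are $n\ge2$ data contributors, a database and a model user. Contributor $i$ holds an example $z_i$, and $D=(z_1,\dots,z_n)$. Models lie in a closed convex subset $\mathcal W$ of the unit ball of $\mathbb R^d$, where $d\ge2$. The empirical risk is

$$J(w)=\frac1n\sum_{i=1}^n\ell(w,z_i),$$

and $\hat w$ is a minimizer over $\mathcal W$. Each contributor independently sends one randomized message. The database publishes a model and keeps the messages secret.

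**Model privacy.** Let $0<\epsilon\le1$ and $0<\delta\le1/4$. The published model $\mathcal M(D)$ is $(\epsilon,\delta)$-differentially private (DP) if

$$\Pr[\mathcal M(D)\in S]\le e^\epsilon\Pr[\mathcal M(D')\in S]+\delta$$

for all events $S$ and all $D,D'$ differing in one example.

**Data privacy.** A randomizer $Q$ is $\epsilon_0$-locally differentially private (LDP) if $\Pr[Q(z)\in S]\le e^{\epsilon_0}\Pr[Q(z')\in S]$ for all $z,z',S$.

**Utility.** We measure the expected excess empirical risk $\mathbb E[J(\mathcal M(D))-J(\hat w)]$, in the worst case over $D$.

Throughout, $c$ and $C$ are positive absolute constants that may change between lines, and

$$b=\min\{\epsilon_0,\epsilon_0^2\},\qquad L=\log\frac2\delta,\qquad \rho=\frac{\sqrt{dL}}{\epsilon n},\qquad n_0=L^2+\frac{L\sqrt d}{\epsilon}+\frac L{\epsilon^2}.$$

## 3 Input Perturbation

### 3.1 Loss Function for Input Perturbation

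An example is a pair $z=(A,p)$, and its loss is

$$\ell(w,z)=\tfrac12w^TAw-p^Tw,\qquad 0\preceq A\preceq I,\quad\|p\|\le1 .$$

We require $\operatorname{rank}A\le r$, where $r\in\{1,d\}$. The case $r=1$ is that of Fukuchi et al. The case $r=d$ imposes no restriction. It includes multi-output regression and contributors who each own many records.

Suppose instead that $\|w\|\le\eta$ and that the losses are $\zeta$-Lipschitz and $\lambda$-smooth. Rescaling then multiplies our upper bounds by $\eta(\zeta+\lambda\eta)$. If $\mathcal W$ is the ball of radius $\eta$, then $\|A\|\eta\le\zeta$ holds automatically, so this factor can be taken to be $2\eta\zeta$.

### 3.2 Input Perturbation Method

We use two randomizers with budget $\epsilon'$. The first is a variant of the Gaussian PrivUnit mechanism of Asi et al. (2022). The second mixes a narrow and a wide distribution, as in the staircase mechanism of Geng and Viswanath (2016).

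- **$\mathcal R_G(x)$, for a vector with $\|x\|\le1$.** If $\epsilon'\ge4$, put $\alpha=\sqrt{\epsilon'}/2$ and $\theta=e^{-\alpha^2}$. Otherwise put $\alpha=1$ and $\theta=9/(9+\epsilon')$. With probability $\theta$, let $Y$ be standard Gaussian. Otherwise let $Y=\alpha x+N'$, where $N'$ is standard Gaussian conditioned on $|\langle x,N'\rangle|\le\alpha$. Output $Y/(\alpha(1-\theta))$.
- **$\mathcal R_K(X)$, for $X\in\mathbb R^{d\times k}$ with operator norm $\|X\|\le1$ and $\epsilon'\ge4dk$.** Put $\tau=e^{-\epsilon'/(4dk)}$ and draw $N$ uniformly from the operator-norm unit ball. Let $Y=2N$ with probability $\tau^2$, and $Y=X+\tau N$ otherwise. Output $Y/(1-\tau^2)$.

A random vector $\xi$ is *$s^2$-subgaussian* if $\mathbb Ee^{\langle u,\xi\rangle}\le e^{s^2\|u\|^2/2}$ for all $u$.

**Lemma 1.** *Both randomizers are unbiased and $\epsilon'$-LDP. The error $\mathcal R_G(x)-x$ is $C_0/\min\{\epsilon',\epsilon'^2\}$-subgaussian for an absolute constant $C_0$. The output $Z=\mathcal R_K(X)$ satisfies $\|Z\|\le3$ and $\mathbb E\|Z-X\|^2\le C\tau^2$.*

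**Algorithm 1 (Input perturbation).** A contributor holding $(A,p)$ sends $(\tilde A,\tilde p)$, computed as follows.

1. If $\epsilon_0<12d$, apply $\mathcal R_G$ with budget $\epsilon_0$ to $(A/\sqrt r,p)/\sqrt2\in\mathbb R^{d^2+d}$, and undo the scaling.
2. If $\epsilon_0\ge12d$, first form a factor $X\in\mathbb R^{d\times k}$ and a weight $t$.
   - For $r=1$, put $k=t=1$ and choose $X$ with $XX^T=A$.
   - For $r=d$, put $k=\min\{d,\max\{1,\lfloor\epsilon_0/(12d\log(end))\rfloor\}\}$ and $t=d/k$. Let $X=A^{1/2}O$, where $O$ is a uniformly random $d\times k$ matrix with orthonormal columns.

   Then run $\mathcal R_K$ three times independently, each with budget $\epsilon_0/3$: twice on $X$, giving $Z$ and $Z'$, and once on $p$, giving $\tilde p$. Put $\tilde A=tZZ'^T$.

Independent copies make the product unbiased, as in Zheng et al. (2017). Write $\tilde g(w)=\tilde Aw-\tilde p$ for the gradient encoded by a message.

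Let $s^2=4C_0r/b$, and let $C_1$ be a sufficiently large absolute constant. Define

$$(\sigma,B)=\begin{cases}\Big(C_1\big(\tfrac{\sqrt L}\epsilon+s\sqrt{n_0}\big),\ C_1(1+s\sqrt{d+L})\Big),&\epsilon_0<12d,\\[4pt] \Big(C_1\big(\tfrac{\sqrt L}\epsilon+\mathbf 1\{t>1\}\tfrac{L\sqrt d}k\big),\ 9t+3\Big),&\epsilon_0\ge12d.\end{cases}$$

**Algorithm 2 (Model learning).** Put $T=\lceil n^2L^3B^4\rceil$ and $h=n/(\sigma T\sqrt d)$, and fix $w_1\in\mathcal W$. For $j=1,\dots,T$, draw $N_j\sim\mathcal N(0,I)$ and compute

$$y_j=\frac1n\Big(\sum_i\tilde g_i(w_j)+\sigma\sqrt T\,N_j\Big),\qquad w_{j+1}=\operatorname{Proj}_{\mathcal W}(w_j-hy_j).$$

Publish $w^{in}=T^{-1}\sum_{j\le T}w_j$.

Unlike the database of Fukuchi et al., ours draws noise. This is inessential: a contributor can attach the data-independent vectors $N_j$ to her message at no cost in local privacy.

### 3.3 Privacy of Input Perturbation

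**Data privacy.** Lemma 1 and composition, applied conditionally on $O$, give the following.

**Corollary 1.** *Algorithm 1 is $\epsilon_0$-LDP.*

**Model privacy.** The guarantee is over the randomness of both algorithms.

**Theorem 1.** *For every $\epsilon_0>0$ and $r\in\{1,d\}$, the model $w^{in}$ is $(\epsilon,\delta)$-DP.*

The usual sensitivity analysis does not suffice. A perturbed gradient can have norm of order $d/k$, and noise calibrated to that norm would destroy the rate $\rho$. However, the model user does not see the message. To first order, each step therefore exposes only the posterior mean of $\tilde g(w_j)$. This mean stays small while little information about the message has been released, a principle used for adaptive data analysis by Russo and Zou (2016).

**Lemma 2.** *Let $a\ge1$, $\kappa a\ge1$ and $B\ge1$. Suppose that, for every example, every fixed $w\in\mathcal W$ and every unit vector $u$,*

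$$\mathbb Ee^{\kappa\langle u,\tilde g(w)\rangle}\le e^{\kappa a},\qquad \mathbb Ee^{2L^2\|\tilde g(w)\|^2/\sigma^2}\le e^{L\kappa a},\qquad \Pr\Big[\sup_{w'\in\mathcal W}\|\tilde g(w')\|>B\Big]\le\frac\delta8.\tag{1}$$

*If $\sigma\ge240a\sqrt L/\epsilon$ and $T\ge L^3B^4$, then $(y_1,\dots,y_T)$ is $(\epsilon,\delta)$-DP.*

### 3.4 Utility Analysis

The random factor in Algorithm 1 causes large errors only in directions of large curvature. Its cost is therefore of order $1/n$. The argument is similar to analyses of sketched least squares (Pilanci and Wainwright, 2015).

**Lemma 3.** *For $r=d$, let $\hat J$ be $J$ with each $A_i$ replaced by $tX_iX_i^T$. There is a random variable $\Psi$ with $\mathbb E\Psi\le Cd/(nk)$ such that, for all $w\in\mathcal W$,*

$$\tfrac14\big(J(w)-J(\hat w)\big)\le\hat J(w)-\hat J(\hat w)+\Psi .$$

**Theorem 2.** *Suppose that $n\ge n_0$ or $\epsilon_0\ge12d$. For $r=1$,*

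$$\mathbb E[J(w^{in})-J(\hat w)]\le C\Big(\rho+\sqrt{\frac d{nb}}\,e^{-c\epsilon_0/d}\Big).$$

*For $r=d$,*

$$\mathbb E[J(w^{in})-J(\hat w)]\le C\Big(\rho+\frac d{\sqrt{nb}}\,e^{-c\epsilon_0/d}+\mathbf 1\{\epsilon_0\ge12d\}\frac{d^2L\log(end)}{n\epsilon_0}\Big).$$

*Remark.* There is an elementary baseline for large budgets. In the unnormalized rank-one setting, take a set of $\mathsf N\le(Cn(1+\lambda\eta/\zeta))^{2d}$ admissible losses that approximates every admissible loss within $\eta\zeta/n$ on $\mathcal W$. Each contributor reports her nearest element with probability $1-1/n$, and a uniformly random element otherwise. This is $\log(1+n\mathsf N)$-LDP and changes excess risks uniformly by $O(\eta\zeta/n)$ in expectation. Any central method can then be run on the reports, which retains the factor $\eta\zeta$ on arbitrary domains. For arbitrary rank, this baseline needs a budget of order $d^2\log n$.

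### 3.5 Balancing Local Privacy and Utility

Let $\mathcal W$ be the unit ball. Model privacy alone forces risk $\Omega(\min\{1,\sqrt d/(\epsilon n)\})$ for linear losses when $\delta=o(1/n)$ (Bassily et al., 2014). The next theorem concerns the remaining terms of Theorem 2.

Let $R_r$ be the minimax excess risk over all one-round $\epsilon_0$-LDP protocols. We allow public randomness and different randomizers for different contributors, and we impose no model privacy.

**Theorem 3.**

*(a) For every $\epsilon_0$, $\;R_d\ge R_1\ge c\min\{1,\sqrt{d/(nb)}\,e^{-4\epsilon_0/d}\}$.*

*(b) If $\epsilon_0\le cd^2$, then $R_d\ge c\min\{1,d^2/(n\epsilon_0)\}$.*

*(c) If $\max\{1,\epsilon_0\}\le cd/\log^5(en)$, then $R_d\ge c\min\{1,d/\sqrt{nb}\}$.*

Part (c) is the main lower bound. Its Hessians share an unknown kernel, described by an $m\times m$ standard Gaussian matrix $\Theta$. A contributor sees only $(P,\Theta P)$, where $P$ is a uniformly random orthogonal projection of rank $\lceil m/2\rceil$. These observations are noiseless, and their laws for different $\Theta$ are mutually singular. The usual contraction of Fisher information is thus unavailable. We show instead that the law of the *message* depends smoothly on $\Theta$, on average.

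**Lemma 4.** *Apply an $\epsilon_0$-LDP randomizer to $(P,\Theta P)$. Let $\psi(\Theta)\in L^2(\nu)$ be the square root of the message density given $\Theta$, where $\nu$ is the output law at a fixed input. Let $\psi_k$ be the Hermite component of $\psi$ of degree $k$. If $q\ge1$ is an integer and $m\ge C\max\{1,\epsilon_0\}q^5$, then*

$$\sum_{k\le m}k\|\psi_k\|^2\le Cb,\qquad\sum_{k>m}\|\psi_k\|^2\le12\cdot2^{-q}.$$

Klartag and Regev (2011) used smoothing by random subspaces in communication complexity. Our proof also borrows the idea of level-$k$ inequalities (Kahn et al., 1988) and the decision trees of switching lemmas (Håstad, 1986).

**Corollary 2.** *Fix a sufficiently large constant $K$. Assume $n\ge n_0$ and $K\rho<c$, and put $x=n\epsilon^2/(dL)$. Let $\epsilon_0^{(r)}$ be the infimum of the local parameters for which some one-round protocol has an $(\epsilon,\delta)$-DP model and risk at most $K\rho$. With constants depending only on $K$,*

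$$\epsilon_0^{(1)}=\Theta\big(d\log(1+x)\big),$$

$$d\log(1+x)+\frac{\epsilon d^{3/2}}{\sqrt L}\ \lesssim\ \epsilon_0^{(d)}\ \lesssim\ \big(d+\epsilon d^{3/2}\sqrt L\big)\log(end).$$

## 4 Conclusion

Input perturbation attains the curator's rate for all convex quadratic losses, with a pure local privacy parameter that grows only logarithmically in $n$. We determined the required parameter up to a constant for rank one. For arbitrary Hessians we determined it up to logarithms once $n\ge dL/\epsilon^2$.

Three gaps remain. For arbitrary Hessians, the transition from the $n^{-1/2}$ rate to the $n^{-1}$ rate is located only within the window $d/\log^5n\lesssim\epsilon_0\lesssim d\log n$. The faster rate is determined only up to logarithms. Finally, the constants in the exponents of Theorems 2 and 3(a) differ.

## References

- Ahlswede, Gács (1976). Spreading of sets in product spaces and hypercontraction of the Markov operator. *Ann. Probab.*
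- Asi, Feldman, Talwar (2022). Optimal algorithms for mean estimation under local differential privacy. *ICML*.
- Auddy, Cai, Chakraborty (2026). Interaction and minimax rates in differentially private vertical federated linear regression. arXiv:2612.06230.
- Bassily, Smith, Thakurta (2014). Private empirical risk minimization: Efficient algorithms and tight error bounds. *FOCS*.
- Bhowmick, Duchi, Freudiger, Kapoor, Rogers (2018). Protection against reconstruction and its applications in private federated learning. Preprint.
- Carlen, Krée (1991). $L^p$ estimates on iterated stochastic integrals. *Ann. Probab.*
- Chaudhuri, Monteleoni, Sarwate (2011). Differentially private empirical risk minimization. *JMLR*.
- Chen, Song, Özgür, Kairouz (2023). Privacy amplification via compression. arXiv:2304.01541.
- Dagan, Feldman (2020). Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*.
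- Duchi, Jordan, Wainwright (2013). Local privacy and statistical minimax rates. *FOCS*.
- Duchi, Rogers (2019). Lower bounds for locally private estimation via communication complexity. *COLT*.
- Fukuchi, Tran, Sakuma (2017). Differentially private empirical risk minimization with input perturbation. arXiv:1710.07425.
- Geng, Viswanath (2016). The optimal noise-adding mechanism in differential privacy. *IEEE Trans. Inf. Theory*.
- Håstad (1986). Almost optimal lower bounds for small depth circuits. *STOC*.
- Kahn, Kalai, Linial (1988). The influence of variables on Boolean functions. *FOCS*.
- Kearns, Saul (1998). Large deviation methods for approximate probabilistic inference. *UAI*.
- Kifer, Smith, Thakurta (2012). Private convex empirical risk minimization and high-dimensional regression. *COLT*.
- Klartag, Regev (2011). Quantum one-way communication can be exponentially stronger than classical communication. *STOC*.
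- Pilanci, Wainwright (2015). Randomized sketches of convex programs with sharp guarantees. *IEEE Trans. Inf. Theory*.
- Rio (2009). Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.*
- Russo, Zou (2016). Controlling bias in adaptive data analysis using information theory. *AISTATS*.
- Smith, Thakurta, Upadhyay (2017). Is interaction necessary for distributed private learning? *IEEE S&P*.
- Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*
- Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
- Wang, Gaboardi, Smith, Xu (2020). Empirical risk minimization in the non-interactive local model of differential privacy. *JMLR*.
- Zheng, Mou, Wang (2017). Collect at once, use effectively. *ICML*.

## A Notation and Standard Facts

We write $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$, and a bar denotes an average over contributors. Message spaces are standard Borel. Auxiliary symbols are local to each proof.

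**(F1)** The Donsker–Varadhan inequality states that $\mathbb E_{\pi'}\phi\le \mathrm{KL}(\pi'\|\pi)+\log\mathbb E_\pi e^\phi$. In particular, $\mathbb E\|\mathbb E[\xi\mid Y]\|^2\le2I(\xi;Y)$ for a $1$-subgaussian vector $\xi$.

**(F2)** For martingale differences and $p\ge2$, $\|\sum X_j\|_p^2\le(p-1)\sum\|X_j\|_p^2$ (Rio, 2009). For independent standard Gaussian vectors $N_j$ and predictable vectors $u_j$, $\|\sum\langle u_j,N_j\rangle\|_p^2\le4p\sum\|u_j\|_p^2$. The latter follows from the continuous Burkholder–Davis–Gundy inequality with constant $2\sqrt p$ (Carlen and Krée, 1991).

**(F3)** Independent centered variables with subexponential norms $K_i$ satisfy Bernstein's inequality,

$$\Pr\Big[\Big|\sum X_i\Big|>x\Big]\le2\exp\Big(-c\min\Big\{\frac{x^2}{\sum K_i^2},\frac x{\max K_i}\Big\}\Big).$$

If instead $\mathbb E|X_i|^j\le vC^jj!$ for all $j\ge2$, the bound for $n$ variables is $2\exp(-c\min\{x^2/(nv),x\})$. Euclidean and operator norms in dimension $d$ are determined up to a factor of two by nets of size $e^{Cd}$ (see Vershynin, 2018).

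**(F4)** The input and output of an $\epsilon_0$-LDP randomizer have mutual information at most $\min\{\epsilon_0,\epsilon_0(e^{\epsilon_0}-1)\}\le2b$.

## B Proof of Lemma 1

Unbiasedness follows from the symmetry of $N'$ and $N$.

For $\mathcal R_G$, the conditioning event has probability at least $1/2$. On the support of $\alpha x+N'$ we have $\alpha\langle x,y\rangle-\alpha^2\|x\|^2/2\le3\alpha^2/2$. Hence the density of $Y$ relative to the standard Gaussian lies in $[\theta,\ \theta+2(1-\theta)e^{3\alpha^2/2}]$. The ratio of the endpoints is at most $2e^{5\alpha^2/2}\le e^{\epsilon'}$ if $\epsilon'\ge4$, and at most $1+\epsilon'$ otherwise.

By symmetry,

$$\mathbb Ee^{\langle u,N'\rangle}=\mathbb E\cosh\langle u,N'\rangle\le1+2(e^{\|u\|^2/2}-1)\le e^{\|u\|^2}.$$

The centered indicator of the branch is $C/\alpha^2$-subgaussian. This is immediate when $\alpha=1$. Otherwise it follows because a centered Bernoulli variable with parameter $\theta\le1/e$ is $C/\log(1/\theta)$-subgaussian (Kearns and Saul, 1998). Conditioning on the branch shows that the error is $C/(\alpha^2(1-\theta)^2)$-subgaussian, as required.

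For $\mathcal R_K$, both branches lie in the ball of radius two. The density ratio is at most $(2/\tau)^{dk}/\tau^2$, whose logarithm is at most $\epsilon'(\frac{\log2}4+\frac14+\frac12)\le\epsilon'$. Since $\tau\le1/e$, we have $\|Z\|\le3$. Finally, $\|Z-X\|\le C\tau$ except with probability $\tau^2$. ∎

## C Proof of Theorem 1

**Proof of Lemma 2.** Let the datasets differ at contributor 1, and condition on all other messages. Let $\pi$ be the law of her message, and let $\pi^\circ$ be $\pi$ conditioned on $\sup_w\|\tilde g(w)\|\le B$. Then $\pi^\circ\le2\pi$, and the two laws are within total variation distance $\delta/8$.

All expectations without a subscript are under the reference process that omits her gradient. In that process, $w_j$ is a function of $N_1,\dots,N_{j-1}$ and does not depend on her message. Put

$$u_j=\frac{\tilde g(w_j)}{\sigma\sqrt T},\qquad S_j=\sum_{i\le j}\langle u_i,N_i\rangle,\qquad V_j=\sum_{i\le j}\|u_i\|^2.$$

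Given the message, the likelihood ratio of the first $j$ steps is $\Lambda_j=e^{S_j-V_j/2}$. Define $M_j=\mathbb E_{\pi^\circ}\Lambda_j$ and $\chi_j=\mathbb E_{\pi^\circ}\Lambda_j^2$.

*Information about the message.* Since $\mathbb Ee^{2LS_j-2L^2V_j}=1$, Cauchy–Schwarz gives

$$\mathbb E\,\mathbb E_{\pi^\circ}\Lambda_j^L\le\big(\mathbb E\,\mathbb E_{\pi^\circ}e^{2L^2V_T}\big)^{1/2}\le(2e^{L\kappa a})^{1/2}.$$

The last step uses Jensen's inequality over the $T$ iterates and (1). As $L\ge2$, it follows that $\|\sqrt{\chi_j}\|_L\le2e^{\kappa a/2}$.

*The posterior mean.* The posterior $\pi_j=\Lambda_j\pi^\circ/M_j$ satisfies $\mathrm{KL}(\pi_j\|\pi)\le\log2+\log(\chi_j/M_j^2)$. Using (F1), (1), $1/\kappa\le a$ and $\log x\le\sqrt x$, we obtain

$$\|\mathbb E_{\pi_j}\tilde g(w_{j+1})\|\le3a+\frac1\kappa\log\frac{\chi_je^{-\kappa a}}{M_j^2}\le3a+\frac{a\sqrt{\chi_j}\,e^{-\kappa a/2}}{M_j}.$$

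Consequently, whenever $\|M_j\|_L\le2$,

$$\big\|\mathbb E_{\pi^\circ}[\Lambda_ju_{j+1}]\big\|_L\le\frac{8a}{\sigma\sqrt T}.\tag{2}$$

*The likelihood ratio.* Write

$$M_{j+1}-M_j=\langle\mathbb E_{\pi^\circ}[\Lambda_ju_{j+1}],N_{j+1}\rangle+\Delta_{j+1}.$$

Both terms are martingale differences. Gaussian hypercontractivity gives $\|H_i\|_L\le L^{i/2}\sqrt{i!}$ for the Hermite polynomials. Hence, for $\|u\|\sqrt L\le1$,

$$\big\|e^{\langle u,N\rangle-\|u\|^2/2}-1-\langle u,N\rangle\big\|_L\le\sum_{i\ge2}\frac{(\|u\|\sqrt L)^i}{\sqrt{i!}}\le2L\|u\|^2.$$

Thus $\|\Delta_{j+1}\|_L\le2LB^2\|M_j\|_L/(\sigma^2T)$. Starting from $M_0=1$, induction with (2) and (F2) gives

$$\|M_j-1\|_L\le\frac{16a\sqrt L}\sigma+\frac{4L^{3/2}B^2}{\sigma^2\sqrt T}\le\frac{20a\sqrt L}\sigma\le\frac\epsilon{12}.$$

The neighboring dataset has the same reference process. Call its likelihood ratio $M_T'$, and put $U=(M_T-1)-e^\epsilon(M_T'-1)$. Then $\|U\|_L\le\epsilon/e$, so

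$$\mathbb E(M_T-e^\epsilon M_T')_+\le\mathbb E(U-\epsilon)_+\le\epsilon^{1-L}\mathbb E|U|^L\le\delta/2.$$

Removing the two conditionings costs at most $(1+e)\delta/8\le\delta/2$. ∎

**Proof of Theorem 1.** We verify the hypotheses of Lemma 2 in three cases.

*Case $\epsilon_0<12d$.* For fixed $w$, the error $\xi=\tilde g(w)-(Aw-p)$ is $s^2$-subgaussian, and $\|Aw-p\|\le2$. Take $a=\sigma\epsilon/(240\sqrt L)\ge4(1+s)$ and $\kappa=a/s^2$. The first condition in (1) follows from $2\kappa+\kappa^2s^2/2\le\kappa a$.

Integrating the subgaussian bound against a Gaussian vector gives $\mathbb Ee^{x\|\xi\|^2}\le(1-2xs^2)^{-d/2}\le e^{2xds^2}$ for $0\le xs^2\le1/4$. Since $\sigma\ge C_1sL$,

$$\log\mathbb Ee^{2L^2\|\tilde g(w)\|^2/\sigma^2}\le\frac{16L^2}{\sigma^2}+\frac{8L^2ds^2}{\sigma^2}.$$

Each term is at most $L\kappa a/2$. For the first, use $\sigma^2\ge C_1^2L$. For the second, use $\sigma^4\ge C_1^4s^4L^2d/\epsilon^2$. The third condition in (1) follows from a net bound on $\|\tilde A\|+\|\tilde p\|$.

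*Case $\epsilon_0\ge12d$ and $t=1$.* Here $\|\tilde g(w)\|\le12$ always. Take $a=12$ and $\kappa=1$.

*Case $\epsilon_0\ge12d$ and $t>1$.* Let $\Pi$ be a uniformly random rank-$k$ projection and $u$ a unit vector. For a standard Gaussian $G\in\mathbb R^d$, the variable $d\|\Pi u\|^2$ has the law of $\mathbb E[\sum_{i\le k}G_i^2\mid G/\|G\|]$. Jensen's inequality gives $\mathbb Ee^{d\|\Pi u\|^2/4}\le2^{k/2}$.

The same bound holds with $\|X^Tu\|$ in place of $\|\Pi u\|$. It also holds with $\|N^Tu\|$, because $N$ is a contraction with uniformly random range. Now $X$ and $N$ are independent, and $\|Z^Tu\|^2\le6(\|X^Tu\|^2+\|N^Tu\|^2)$. Therefore

$$\mathbb Ee^{d\|Z^Tu\|^2/24}\le2^k.\tag{3}$$

Moreover,

$$\langle u,\tilde g(w)\rangle\le3+\frac d{2k}\big(\|Z^Tu\|^2+\|Z'^Tw\|^2\big),\qquad\|\tilde g(w)\|^2\le18+\frac{18d^2}{k^2}\|Z'^Tw\|^2.$$

Take $a=24$ and $\kappa=k/24$. By (3) and Cauchy–Schwarz, the first expectation in (1) is at most $e^{k/8}2^k\le e^k$. Since $\sigma\ge30L\sqrt d/k$, the second is at most $e^{36L^2/\sigma^2}2^k\le e^{Lk}$. Finally, $\|\tilde g(w)\|\le9t+3$ always. ∎

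## D Proof of Theorem 2

**Proof of Lemma 3.** Let $\hat A=n^{-1}\sum_itX_iX_i^T$ and

$$\Psi=\sup_{\|u\|\le2}\Big\{\tfrac18u^T\bar Au-\tfrac12u^T\hat Au-u^T(\hat A-\bar A)\hat w\Big\}.$$

The stated inequality follows by expanding both objectives at $\hat w$ and using $\langle\nabla J(\hat w),w-\hat w\rangle\ge0$.

The function $\Psi$ is convex in $\hat A$. Also, $(d/k)OO^T$ has the law of $\mathbb E[GG^T/k\mid\operatorname{range}G]$ for a standard Gaussian $d\times k$ matrix $G$. By Jensen's inequality, it suffices to bound $\mathbb E\Psi$ when

$$\hat A=\frac1{nk}\sum_{i\le n,\,j\le k}A_i^{1/2}G_{ij}G_{ij}^TA_i^{1/2},\qquad G_{ij}\sim\mathcal N(0,I)\text{ independent}.$$

Fix $x\ge0$, and put $\mu=C(d+x)/(nk)$ and $H=\bar A+\mu I$. If $u^THu=1$, the numbers $a_i=u^TA_iu$ satisfy $a_i\le1/\mu$ and $\sum a_i\le n$.

The summands of $u^T(\hat A-\bar A)u$ have subexponential norms at most $Ca_i/(nk)$. Those of $u^T(\hat A-\bar A)\hat w$ have norms at most $C\sqrt{a_i}/(nk)$. By (F3), deviations of $1/4$ and $\sqrt\mu/2$, respectively, have probability at most $2e^{-c\mu nk}$. A net argument gives, with probability at least $1-e^{-x}$,

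$$\|H^{-1/2}(\hat A-\bar A)H^{-1/2}\|\le\tfrac12,\qquad\|H^{-1/2}(\hat A-\bar A)\hat w\|\le\sqrt\mu.$$

On this event $\hat A\succeq H/2-\mu I$, and so $\Psi\le\sup_{y\ge0}(-y^2/8+\sqrt\mu\,y+2\mu)=4\mu$. Integrating over $x$ proves the lemma. ∎

**Proof of Theorem 2.** Put $\hat A=\bar A$ if $\epsilon_0<12d$, and $\hat A=n^{-1}\sum tX_iX_i^T$ otherwise. Let $\hat J$ be the corresponding convex objective, and define

$$\mathcal E=\Big\|\frac1n\sum_i\tilde A_i-\hat A\Big\|+\Big\|\frac1n\sum_i\tilde p_i-\bar p\Big\|.$$

Projected gradient descent satisfies $\sum_j\langle y_j,w_j-\hat w\rangle\le2/h+(h/2)\sum_j\|y_j\|^2$. We also have $\mathbb E\|y_j\|^2\le CB^2+\sigma^2Td/n^2$. Convexity of $\hat J$ and our choices of $h$ and $T$ give

$$\mathbb E[\hat J(w^{in})-\hat J(\hat w)]\le C\frac{\sigma\sqrt d}n+2\,\mathbb E\mathcal E.\tag{4}$$

If $\epsilon_0<12d$, then $\hat J=J$. Subgaussianity and a net give $\mathbb E\mathcal E\le Cs\sqrt{d/n}$. Since $n\ge n_0$, the right side of (4) is at most $C(\rho+\sqrt{rd/(nb)})$. This proves both claims in this range.

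Now let $\epsilon_0\ge12d$. The linear part of $\mathcal E$ has expectation at most

$$\frac{Ce^{-\epsilon_0/(12d)}}{\sqrt n}\le C\sqrt{\frac d{n\epsilon_0}}\,e^{-c\epsilon_0/d}.$$

If $r=1$, the same bound holds for the matrix part, because $\mathbb E\|ZZ'^T-XX^T\|_F^2\le C\tau^2$. Again $\hat J=J$, so the first claim follows.

Let $r=d$. If $k\ge2$, the runs on $X$ have $\tau\le1/(end)$. The matrix part then has expectation at most $Ct\tau\le C\rho$.

If $k=1$, fix unit vectors $u,u'$ and consider the centered variable

$$\xi=d\big(\langle u,Z\rangle\langle u',Z'\rangle-\langle u,X\rangle\langle u',X\rangle\big).$$

By the proof of (3), $\xi$ has bounded subexponential norm. Separating the two branches of $\mathcal R_K$ gives $d^2\,\mathbb E\langle u,Z-X\rangle^4\le C\tau^2$, and hence $\|\xi\|_2\le C\sqrt\tau$. Therefore

$$\mathbb E|\xi|^j\le\|\xi\|_2\|\xi\|_{2j-2}^{j-1}\le\sqrt\tau\,C^jj!\qquad(j\ge2).$$

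By (F3), the matrix part has expectation at most $C(\tau^{1/4}\sqrt{d/n}+d/n)$. The first term is at most $Cd(n\epsilon_0)^{-1/2}e^{-c\epsilon_0/d}$.

If $k=d$, then $\hat J=J$ and $t=1$, so (4) finishes the proof. If $k<d$, combine (4) with Lemma 3. The remaining terms sum to at most $CLd/(nk)$, and $k\ge\epsilon_0/(24d\log(end))$. ∎

## E Proof of Lemma 4

We need two lemmas. The first bounds high-order differences of the square roots of conditional expectations.

**Lemma 5.** *Let $f>0$ be a symmetric function of i.i.d. variables $v_1,\dots,v_M$, with $\sup f/\inf f\le e^\beta$ and $\beta\ge1$. Put $f_S=\mathbb E[f\mid v_i,\ i\in S]$. If $M\ge C\beta q^5$, then*

$$\mathbb E\Big(\sum_{S\subseteq[q]}(-1)^{|S|}\sqrt{f_S}\Big)^2\le12\cdot20^{-q}f_\emptyset.$$

*Proof.* For disjoint $S,J\subseteq[q]$, define

$$c(S|J)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\frac{f_{J\cup S'}}{f_J},\qquad\text{so that}\qquad\frac{f_{J\cup S}}{f_J}=\sum_{S'\subseteq S}c(S'|J).$$

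*Step 1: the coefficients are small on average.* We claim that, for every value of $v_J$,

$$\mathbb E_{v_S}|c(S|J)|\le\omega^{|S|},\qquad\omega=4e\sqrt{\beta q/M}.\tag{5}$$

Let $k=|S|\ge1$, and let $\phi$ be $\operatorname{sign}c(S|J)$ centered in each variable of $S$. Then $|\phi|\le2^k$, and the left side of (5) equals $\mathbb E[\phi f/f_J\mid v_J]$.

Choose $k$ disjoint blocks of indices outside $J$, each of size $N\ge M/(4q)$. Let $U$ be the average of $\phi$ over all choices of one variable from each block. By symmetry, we may replace $\phi$ by $U$ in the last expectation. Applying (F2) once per block gives $\|U\|_{1+\beta}\le2^k(\beta/N)^{k/2}$.

The function $f/f_J$ has mean one and is at most $e^\beta$, so its norm with exponent $1+1/\beta$ is at most $e$. Hölder's inequality proves (5).

*Step 2: a decision tree.* Put $\vartheta=1/(160q)$. Call a nonempty $S$ *heavy at $J$* if $|c(S|J)|>\vartheta^{|S|}$. For fixed $v_1,\dots,v_q$, build a tree that queries membership in a set $x\subseteq[q]$. At a node, let $I$ be the set of queried indices and put $J=x\cap I$.

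- If $|I|\ge q/2$, stop at a *deep* leaf.
- Otherwise, if no subset of $[q]\setminus I$ is heavy at $J$, stop at a *light* leaf.
- Otherwise, query an inclusion-minimal heavy subset, chosen by a fixed rule.

We split $\sum_x(-1)^{|x|}\sqrt{f_x}$ according to the leaf reached by $x$.

*Step 3: light leaves.* Equip functions $g(x')=\sum_{S\subseteq x'}\hat g(S)$ on subsets $x'$ of $[q]\setminus I$ with the norm $\sum_S80^{|S|}|\hat g(S)|$. This norm is submultiplicative.

At a light leaf, $f_{J\cup x'}=f_J(1+g(x'))$, where $g$ has norm at most $(1+80\vartheta)^q-1<1$. The binomial series shows that $\sqrt{1+g}$ has norm at most $2$.

Up to sign, the leaf contributes $\sqrt{f_J}$ times the top coefficient of $\sqrt{1+g}$. This is at most $2\cdot80^{-q/2}\sqrt{f_J}$ in absolute value. Different leaves have different sets $J$. The total contribution of light leaves therefore has $L^2$ norm at most $2\cdot20^{-q/2}\sqrt{f_\emptyset}$.

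*Step 4: deep leaves.* Fix $x$ and a sequence of disjoint nonempty sets $S_1,\dots,S_l$. Put $J_j=x\cap(S_1\cup\dots\cup S_{j-1})$. Let $E_j$ be the event that $S_j$ is an inclusion-minimal heavy set at $J_j$. This event depends only on $v_{J_j\cup S_j}$. On $E_j$,

$$\frac{f_{J_{j+1}}}{f_{J_j}}\le(1+\vartheta)^q+|c(S_j|J_j)|\le3\vartheta^{-|S_j|}|c(S_j|J_j)|.$$

Integrate first over the variables outside $\bigcup S_j$, and then over $v_{S_l},\dots,v_{S_1}$ in that order. By (5),

$$\mathbb E\Big[f_x\prod_j\mathbf 1_{E_j}\Big]\le f_\emptyset\,(3\omega/\vartheta)^{\sum|S_j|}.$$

There are at most $(2q)^k$ such sequences of total size $k$. Our assumption on $M$ ensures $6q\omega/\vartheta\le80^{-2}$. Summing over $k\ge q/2$ gives

$$\mathbb E\big[f_x\mathbf 1\{x\text{ reaches a deep leaf}\}\big]\le2\cdot80^{-q}f_\emptyset.$$

Summing the $L^2$ norms over $x$, the deep leaves contribute at most $\sqrt2\cdot20^{-q/2}\sqrt{f_\emptyset}$. Finally, $(2+\sqrt2)^2\le12$. ∎

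The second lemma shows that a function of high degree is far from every sum of functions that each ignore a random direction.

**Lemma 6.** *Let $\psi(\Theta)$ be square integrable and Hilbert-space valued. Let $v_1,\dots,v_q\sim\mathcal N(0,I_m)$ be independent of each other and of $\Theta$. Let $\varphi=\psi-\sum_iu_i(\Theta,v)$, where $u_i$ is square integrable and depends on $\Theta$ only through its restriction to $v_i^\perp$. For $k\ge q$, the Hermite components in $\Theta$ satisfy*

$$\mathbb E_v\|\varphi_k\|^2\ge\frac{(k)_q}{(3k+2m)^q}\|\psi_k\|^2,\qquad(k)_q=k(k-1)\cdots(k-q+1).$$

*Proof.* Identify components of degree $k$ isometrically with Hilbert-valued symmetric tensors in $(\mathbb R^m\otimes\mathbb R^m)^{\otimes k}$. Let $\Pi_l(v)$ apply $vv^T$ to the second factor of slot $l$. Define

$$\mathcal A=\sum_{l_1,\dots,l_q\text{ distinct}}\Pi_{l_1}(v_1)\cdots\Pi_{l_q}(v_q).$$

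This operator is self-adjoint and has mean $(k)_qI$. It annihilates each $(u_i)_k$, because that tensor lies in $(\mathbb R^m\otimes v_i^\perp)^{\otimes k}$. Hence

$$(k)_q\|\psi_k\|^2=\mathbb E\langle\mathcal A\psi_k,\varphi_k\rangle.\tag{6}$$

Let $\mathrm{Sym}_j$ symmetrize the first $j$ slots. We claim that every tensor $F$ symmetric in its first $j-1$ slots satisfies

$$\mathbb E_v\|\mathrm{Sym}_j\Pi_j(v)F\|^2\le\frac{3j+2m}j\|F\|^2.\tag{7}$$

If $T_{lj}$ swaps slots $l$ and $j$, the left side equals

$$\frac1j\Big((m+2)\|F\|^2+\sum_{l<j}\langle F,T_{lj}\,\mathbb E[\Pi_l\Pi_j]F\rangle\Big).$$

Wick's formula gives $\mathbb E[\Pi_l\Pi_j]=I+T'_{lj}+K_l^*K_l$. Here $T'_{lj}$ swaps the second factors of the two slots, and $K_l$ contracts those factors. The first two terms contribute at most $2(j-1)\|F\|^2$ to the sum.

For the third term, $T_{lj}K_l^*K_l\preceq K_l^*K_l$, since the left side is $K_l^*K_l$ tensored with the swap of the first factors. Also $K_lK_l^*=mI$, while for $l\ne l'$ the operator $K_lK_{l'}^*$ only relabels factors. The block matrix $(K_lK_{l'}^*)_{l,l'<j}$ thus has norm at most $m+j-2$, and so does $\sum_lK_l^*K_l$. This proves (7).

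By symmetry,

$$\mathcal A\psi_k=(k)_q\,\mathrm{Sym}_k\Pi_k(v_q)\cdots\mathrm{Sym}_{k-q+1}\Pi_{k-q+1}(v_1)\psi_k.$$

Applying (7) successively gives $\mathbb E\|\mathcal A\psi_k\|^2\le(k)_q(3k+2m)^q\|\psi_k\|^2$. Cauchy–Schwarz in (6) finishes the proof. ∎

**Proof of Lemma 4.** Realize $P$ as the projection onto the orthogonal complement of $M=\lfloor m/2\rfloor$ independent Gaussian vectors $v_1,\dots,v_M$. Let $f(y,\Theta,v)$ be the density of the message $Y$ with respect to $\nu$. Choose a version with values in $[e^{-\epsilon_0},e^{\epsilon_0}]$ that depends only on $(y,P,\Theta P)$.

This function is symmetric in the $v_i$, and $\psi=\sqrt{f_\emptyset}$. For $i\in S$, the function $f_S$ depends on $\Theta$ only through its restriction to $v_i^\perp$.

Squared Hellinger distance is at most KL divergence. Independence and symmetry of the $v_i$, together with (F4), give

$$\mathbb E\big\|\sqrt{f_\emptyset}-\sqrt{f_{\{1\}}}\big\|_{L^2(\nu)}^2\le I(Y;v_1\mid\Theta)\le\frac{I(Y;v_1,\dots,v_M\mid\Theta)}M\le\frac{2b}M.$$

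Lemma 6 with one vector now gives $\sum_{k\le m}k\|\psi_k\|^2\le10mb/M\le Cb$.

Next put $\varphi=\sum_{S\subseteq[q]}(-1)^{|S|}\sqrt{f_S}$. Apply Lemma 5 for each $(y,\Theta)$ with $\beta=2\max\{1,\epsilon_0\}$, and integrate. This gives $\mathbb E\|\varphi\|^2\le12\cdot20^{-q}$.

Grouping the nonempty sets by their least element shows that Lemma 6 applies to $\varphi$. For $k>m\ge2q$, its factor is at least $10^{-q}$. This proves the second bound. ∎

## F Proof of Theorem 3 and Corollary 2

We use random datasets whose laws do not depend on the protocol. We may therefore fix the public randomness and the randomness of the database. Let $Y$ denote all messages and $w$ the output.

**Part (a).** Take $A_i=0$, so that the excess risk is $\|\bar p\|-\langle\bar p,w\rangle$.

First suppose that $b\le c'd$ for a small constant $c'$. Draw $\xi$ uniformly from $\{\pm1\}^d$. Given $\xi$, let the vectors $\sqrt d\,p_i$ consist of independent signs and have mean $\gamma\xi$. The strong data processing inequality for binary symmetric product sources gives $I(\xi;Y_i)\le\gamma^2I(p_i;Y_i)$ (Ahlswede and Gács, 1976).

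Take $\gamma=\min\{1,\sqrt{d/(64nb)}\}$. By (F1) and (F4), $\mathbb E\langle\xi,w\rangle\le\sqrt{4n\gamma^2b}\le\sqrt d/4$. The risk is therefore at least

$$\tfrac34\gamma-\sqrt{(1-\gamma^2)/n}\ge\gamma/2.$$

Now suppose that $b>c'd$. Draw the $p_i$ independently and uniformly from the unit ball, and put $S=\sqrt n\,\bar p$. Given $Y$, the $p_i$ remain independent, with densities at most $e^{\epsilon_0}d^{d/2}$. The entropy power inequality, $e^{2h(\sum X_i)/d}\ge\sum e^{2h(X_i)/d}$ for independent vectors, gives

$$h(S\mid Y)\ge-\epsilon_0-\tfrac d2\log d.$$

Let $S_\perp$ be the component of $S$ orthogonal to $w$, or to a fixed direction if $w=0$. Every random vector $X\in\mathbb R^l$ satisfies $h(X)\le l\log(C\,\mathbb E\|X\|/\sqrt l)$, by comparison with a density proportional to $e^{-l\|x\|/\mathbb E\|X\|}$. Since $\mathbb E\|S\|\le1$,

$$h(S\mid Y)\le C+(d-1)\log\big(C\,\mathbb E\|S_\perp\|/\sqrt d\big).$$

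Thus $\mathbb E\|S_\perp\|\ge ce^{-2\epsilon_0/d}$. By Cauchy–Schwarz, the risk is at least

$$\frac1{\sqrt n}\,\mathbb E\frac{\|S_\perp\|^2}{2\|S\|}\ge\frac{(\mathbb E\|S_\perp\|)^2}{2\sqrt n}\ge\frac{ce^{-4\epsilon_0/d}}{\sqrt n}.$$

This proves (a).

**A common instance for (b) and (c).** We may assume that $d$ exceeds a large constant. For bounded $d$, part (b) follows from (a), and the hypothesis of (c) cannot hold.

Put $m=\lfloor d/2\rfloor$ and write $w=(w',w'')\in\mathbb R^m\times\mathbb R^m$, ignoring a leftover coordinate. Draw $j$ uniformly from $[m]$. Generate a standard Gaussian matrix $\Theta$ whose $j$th column is

$$\Theta e_j=\sqrt{1-\gamma^2}\,z+\gamma\xi,$$

where $z$ and $\xi$ are independent standard Gaussian vectors. Note that $\Theta$ is independent of $j$. Put $u=w'-\Theta^Tw''/\sqrt m$.

For some $n_1\le n/2$ and orthogonal projections $P_i$, assign the following losses.

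- Each of $n_1$ *quadratic* contributors has loss $\|P_iu\|^2/20$, replaced by zero if $\|\Theta P_i\|>3\sqrt m$.
- Each of $n_1$ *linear* contributors has loss $\big(-w'_j+\sqrt{1-\gamma^2}\langle z,w''\rangle/\sqrt m\big)/80$, replaced by zero if $\|z\|>3\sqrt m$.
- All other contributors have loss zero.

These losses are admissible, and a quadratic loss depends only on $(P_i,\Theta P_i)$. Let $\bar P=n_1^{-1}\sum P_i$. Let $E$ be the event that $\|\Theta\|\le3\sqrt m$, $\|z\|\le3\sqrt m$ and $\bar P\succeq I/4$. On $E$,

$$J(w)=\frac{n_1}n\Big(\frac{u^T\bar Pu}{20}-\frac{u_j}{80}-\frac{\gamma\langle\xi,w''\rangle}{80\sqrt m}\Big).$$

The first two terms are minimized at $u^*=\bar P^{-1}e_j/8$, which has norm at most $1/2$. The point with $u=u^*$ and $w''=\xi/(8\|\xi\|)$ lies in the unit ball. On $E$, the excess risk is therefore at least

$$\frac{n_1\gamma}{80n\sqrt m}\Big(\frac{\|\xi\|}8-\langle\xi,w''\rangle\Big).$$

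Off $E$ the excess risk is nonnegative. Since $\mathbb E\|\xi\|\ge\sqrt{m/2}$ and $\mathbb E[\|\xi\|\mathbf 1_{E^c}]\le\sqrt{m\Pr[E^c]}$, we conclude that

$$\Pr[E^c]\le10^{-4}\ \text{ and }\ \mathbb E\langle\xi,w''\rangle\le\frac{\sqrt m}{20}\quad\Longrightarrow\quad\text{risk}\ge\frac{c\gamma n_1}n.\tag{8}$$

The two norm conditions in $E$ fail with probability at most $Ce^{-cm}$.

**Part (b).** Take $P_i=I$, $\gamma=1$ and $n_1=\min\{\lfloor n/2\rfloor,\lfloor m^2/(800\epsilon_0)\rfloor\}\ge1$. Given $j$, the linear messages are independent of $\Theta$. The quadratic messages do not depend on $j$, and they carry information at most $n_1\epsilon_0$ about $\Theta$.

Since the columns are independent, $I(\xi;Y\mid j)\le n_1\epsilon_0/m$. By (F1), $\mathbb E\langle\xi,w''\rangle\le\sqrt{2n_1\epsilon_0/m}\le\sqrt m/20$. Now apply (8).

**Part (c).** If $n\le Cd$, part (b) already gives a constant lower bound. Otherwise take $n_1=\lfloor n/2\rfloor$ and independent projections $P_i$ distributed as in Lemma 4. Since $\mathbb EP_i\succeq I/2$, the matrix Chernoff inequality gives $\Pr[\bar P\not\succeq I/4]\le me^{-n_1/16}$ (Tropp, 2012). The first condition in (8) follows.

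For the second condition we use Assouad's method. Let $\Theta^{lj}$ be the matrix obtained by flipping the sign of $\xi_l$. This leaves the linear losses unchanged. Let $H_l^2\le2$ be the squared Hellinger distance between the conditional laws of $Y$ given $(j,z,\xi,\Theta)$, before and after the flip. If $\psi^{(i)}$ is the function of Lemma 4 for contributor $i$, then

$$H_l^2\le\sum_{i\le n_1}\|\psi^{(i)}(\Theta)-\psi^{(i)}(\Theta^{lj})\|^2.$$

Let $\gamma\le1/2$. The two matrices differ only in entry $(l,j)$, where their correlation is $1-2\gamma^2$. Expand $\psi=\psi^{(i)}$ in Hermite polynomials with multi-indices $\alpha$. Lemma 4 gives

$$\sum_{l,j}\mathbb E\|\psi(\Theta)-\psi(\Theta^{lj})\|^2=2\sum_\alpha\|\hat\psi_\alpha\|^2\sum_{l,j}\big(1-(1-2\gamma^2)^{\alpha_{lj}}\big)\le C\gamma^2b+24m^22^{-q}.$$

Here we bounded the inner sum by $2\gamma^2|\alpha|$ when $|\alpha|\le m$, and by $m^2$ otherwise. Averaging over $j$,

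$$\frac1m\sum_l\mathbb EH_l^2\le\frac{Cn\gamma^2b}{m^2}+24n2^{-q}.\tag{9}$$

Choose $\gamma=c\min\{1,m/\sqrt{nb}\}$ and $q=\lceil\log_2(Cn)\rceil$. This makes (9) smaller than any prescribed constant, and the hypothesis of (c) permits this $q$ in Lemma 4.

For two laws at Hellinger distance $H$, the means of a variable $X$ differ by at most $H\sqrt{2(\mathbb EX^2+\mathbb E'X^2)}$. The flip preserves the prior, so

$$\mathbb E[\xi_lw''_l]\le\big(\mathbb E\,\xi_l^2H_l^2\big)^{1/2}\big(\mathbb E\,(w''_l)^2\big)^{1/2}.$$

Also $\mathbb E\,\xi_l^2H_l^2\le(6\,\mathbb EH_l^2)^{1/2}$. Summing over $l$ and using $\|w''\|\le1$,

$$\mathbb E\langle\xi,w''\rangle\le\sqrt m\Big(\frac6m\sum_l\mathbb EH_l^2\Big)^{1/4}\le\frac{\sqrt m}{20}.$$

Now (8) proves (c). ∎

**Proof of Corollary 2.** Put $y=\epsilon_0/d$. For $\epsilon_0\ge1$, the squared ratio of the rank-one local term in Theorem 2 to $\rho$ is $x/(ye^{2cy})$. This is at most one when $y=C\log(1+x)$. That choice has $\epsilon_0\ge1$, because $n\ge n_0$ implies $x\ge1/d$.

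Conversely, by Theorem 3(a) and $b\le\epsilon_0$, risk at most $K\rho$ requires $ye^{8y}\ge cx/K^2$. Since $e^{9y}-1\ge ye^{8y}$, this gives $y\gtrsim\log(1+x)$.

For $r=d$, the same lower bound applies. In addition, either $\epsilon_0>cd^2$, or Theorem 3(b) gives $d^2/(n\epsilon_0)\lesssim\rho$. Both alternatives imply $\epsilon_0\gtrsim\epsilon d^{3/2}/\sqrt L$. Finally, the stated upper bound on $\epsilon_0^{(d)}$ makes both local terms in Theorem 2 at most $C\rho$. ∎
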